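# The Number of Models Needed to Predict an Unknown System

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner may study a large pool of candidate models at leisure, but it can run only a few of them once a question has been asked. How many does it need? We answer this for the map prediction game in which the unknown system has finitely many valid outputs per input, the data are passive, and the candidates are black boxes. If there are $N$ candidates and $m$ may be run on each prompt, the optimal expected number of mistakes is $N^{1/m}$, up to a factor polylogarithmic in $N$. Over $T$ rounds it is $\min\{N^{1/m},T^{1/(m+1)}\}$, to the same accuracy. For an infinite pool, prediction in the limit is possible exactly when the budget tends to infinity. In the other eight combinations of map type and data, one model is within a constant factor of the whole pool.

## 1 Introduction

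Scientists often have more models than they can run on any one question. A text generator uses a few checkpoints out of many, a protein is designed with a handful of generative models, and a chess move must be chosen before the clock runs out. Between questions, however, there is time to compare the whole pool with the data. In each example, a question has several valid answers, and the data may contain only valid ones.

The paper *The Learnability of an Unknown System From Input-Output Data*, which we cite as LUS, gives a framework for such problems. An unknown map $\mathcal M_*$ takes each input to a set of outputs, and it equals one of the black-box candidates $\mathcal M_1,\mathcal M_2,\ldots$. LUS decides when the map can be identified, predicted, or verified. One setting stands out. If the output sets are finite, the data are passive, and the candidates can be run, then prediction is possible although identification and verification are not. The algorithm in LUS pays for this by running the first $t$ candidates on the $t$th prompt.

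Is such an ensemble necessary, and what does each member buy? We find a simple law. Ignoring logarithms, the best learner for a pool of size $N$ makes $N$ mistakes with one model per prompt, $\sqrt N$ with two, and $\sqrt[3]{N}$ with three. It achieves this by passing a draft answer through increasingly permissive models, each of which accepts the draft or replaces it.

**Meaning of the budget.** We count only the candidates that are run between receiving a prompt and answering it. At other times, the learner may run every candidate on any finite set of inputs. It is never told whether an answer was correct.

**Contribution and scope.** The main result is a pair of upper and lower bounds that agree, for every budget and horizon, up to polylogarithmic factors in $N$. We also determine which budgets suffice for an infinite pool, and we show that the trade-off occurs in exactly one of the nine settings with actively observed candidates.

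### 1.1 Related work

Gold (1967) showed that positive examples do not in general identify a language. Kleinberg & Mullainathan (2024) showed that they suffice for generation, using a nested chain of consistent languages. LUS adapts this chain to black-box maps. We also use nested chains, but must choose a short one that protects all possible ground truths at once.

The closest quantitative result is due to Joshi et al. (2025). With $N$ hypotheses and one correct demonstration after each prompt, their learner makes at most $\log_2N$ mistakes. It doubles the weight of every surviving hypothesis under which its last answer was wrong. Kleinberg et al. (2026) extend the method to language generation, and Pour et al. (2026) compare feedback models for multiple correct answers. A learner in our game can wait for a demonstration, so the bound $\log_2N$ holds when $m=N$. The method takes a weighted vote over the whole pool on every prompt, and so does not apply to small budgets. We borrow its idea of raising the weight of a hypothesis that has been served badly.

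At the other extreme, Racca et al. (2026) show that membership queries do not suffice for proper generation in the limit, where a single candidate must be named. This is an analogue of the case of budget one in Theorem 3, which treats all budgets and randomized learners.

Hanneke et al. (2021) obtain nearly optimal mistake bounds from sparse majority votes, and Seldin et al. (2014) bound regret when few experts can be observed. Both works have label or loss feedback that exposes a wrong predictor. We are not aware of an earlier trade-off between ensemble size and mistakes for learning from valid examples alone. Appendix A records the origin of each argument.

### 1.2 Limitations and assumptions

We keep the assumptions of LUS: countable spaces, exact realizability, noiseless observations, and exhaustive enumerations. We use its freedom to make any finite number of observations in a round, and we do not bound that number. Our bounds determine the polynomial exponent but leave a polylogarithmic gap, even for $m=2$.

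### 1.3 Summary of results and takeaways

Table 1 summarizes the results for a finite pool. Section 2 defines the game, and sections 3 and 4 establish the bold entry. Section 5 treats infinite pools, and section 6 gives the remaining entries.

| Type of map | Passive ground truth | Active ground truth | Tested ground truth |
|---|---|---|---|
| Single-valued | $\Theta(\log N)$ | $\Theta(\log N)$ | $\Theta(\log N)$ |
| Finite-output | $\boldsymbol{\tilde\Theta(N^{1/m})}$ | $\Theta(\log N)$ | $\Theta(\log N)$ |
| Possibly-infinite-output | $\Theta(N)$ | $\Theta(N)$ | $\Theta(\log N)$ |

Table 1: **Optimal expected mistakes with $m$ of $N$ candidates run per prompt.** The tilde hides powers of $\log N$. All implied constants are independent of $m$.

## 2 How do we count the models used in a prediction?

**Standing assumptions.** We take the input and output spaces to be $\mathcal X=\mathcal Y=\mathbb N=\{1,2,\ldots\}$ and write $[n]=\{1,\ldots,n\}$. A map $\mathcal M$ assigns to each input $f$ a *fiber* $\mathcal Mf\subseteq\mathcal Y$, with at least one fiber nonempty. Its *graph* is the set of pairs $(f,g)$ with $g\in\mathcal Mf$, and inclusions between maps refer to graphs. A map is *single-valued* if all fibers are singletons and *finite-output* if all are finite. *Possibly-infinite-output* maps are unrestricted. All candidates have the stated type, and $\mathcal M_*=\mathcal M_{j_*}$ for an unknown index $j_*$. Except in section 5, there are $N\ge2$ candidates.

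**Definition 1** (Observations, following LUS). *A passive observation gives the next pair in an enumeration of the graph. An active observation at $f$ gives the next element in an enumeration of $\mathcal Mf$, or $\perp$ if that fiber is empty. A test at $(f,g)$ reports whether $g\in\mathcal Mf$. Each oracle has its own enumerations, fixed in advance by the adversary. Infinite sets are listed without repetition, and finite sets are listed cyclically.*

In particular, a finite fiber can be read completely by observing it actively until an output repeats.

**The map prediction game with budget $m$.** Round $t$ has four steps.

1. **Training.** The learner makes finitely many observations of $\mathcal M_*$, of the prescribed type, and finitely many active observations of any candidates.
2. **Prompt.** The adversary announces $f_t$ with $\mathcal M_*f_t\ne\emptyset$.
3. **Consultation.** The learner makes finitely many active observations of at most $m$ distinct candidates, which it may choose adaptively.
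4. **Output.** The learner returns $g_t\in\mathcal Y$. This is a mistake if $g_t\notin\mathcal M_*f_t$.

LUS places all candidate observations after the prompt. We separate those made while a prompt is waiting from the others, and we do not ask for a candidate index with the output. We also allow private coin flips. The learner must finish each step with probability one on every instance, where an *instance* consists of the maps and their enumerations. Prompts may depend on the learner's earlier behavior.

**Definition 2** (Optimal mistake bound). *For $T\in\mathbb N\cup\{\infty\}$, let $R_m(N,T)$ be the infimum, over learners that know $m,N,T$, of the worst-case expected number of mistakes in the first $T$ rounds.*

In sections 3 to 5, maps are finite-output and the ground truth is observed passively.

## 3 How well can we predict with $m$ models?

Our learner combines its models as follows.

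**Definition 3** (Cascade). *Given a prompt and a sequence of candidates, start with the draft $g=1$ and visit the candidates in order. If the current fiber is nonempty and does not contain $g$, replace $g$ by its least element. Return the final draft.*

The cascade has one property that we need:

$(*)$ If a visited fiber is nonempty and is contained in every fiber visited later, then it contains the output.

Write $H=1+\frac12+\cdots+\frac1N$.

**Theorem 1.** *Let $\lambda=\big\lceil\max\{2H,\ \min\{(2N)^{1/m},T^{1/(m+1)}\}\}\big\rceil$. Then*

$$R_m(N,T)\le 6m\lambda H\log_2(2N).$$

*The bound is achieved by a cascade whose members are drawn without looking at the current prompt.*

**Proof idea.** Between rounds, the learner waits until the data coincide with some candidate on all past prompts. The surviving candidates are then ordered by inclusion on those prompts, and they have a least element. Each carries a weight that grows with the mistakes made under the hypothesis that it is correct.

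The learner draws a random chain of $m$ survivors. The $r$th member must lie below all survivors except a set of weight less than $\theta_r$, where consecutive thresholds differ by a factor $\lambda$. If a new prompt breaks the chain at level $r$ but not higher, then $(*)$ limits the damage to weight $\theta_{r+1}$. On the other hand, level $r$ breaks only $O(H)$ times in expectation for each $\theta_r$ of weight that the data can eliminate. The weighted number of mistakes is therefore $O(m\lambda H)$ times the total weight. A small enough learning rate keeps every weight bounded, including that of the ground truth.

The proof is in Appendix B.

## 4 How many mistakes are unavoidable?

The exponents in Theorem 1 cannot be improved, even if the learner chooses its models adaptively after seeing the prompt.

**Theorem 2.** *Let $K\ge2$ be an integer with $2K^m\le N$ and $K^{m+1}\le T$. Then*

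$$R_m(N,T)\ge\frac{K-1}{48m}.$$

*This holds when every fiber is a nonempty subset of $\{1,2\}$ and all prompts are fixed in advance.*

**Proof idea.** The adversary keeps the surviving candidates in a chain and presents data from the smallest. It divides the bottom of the chain into $m+1$ blocks, of sizes about $1,K,\ldots,K^m$. On a fresh prompt, one random block accepts only a secret output, while every other candidate accepts both outputs. The learner must leave some block unconsulted. Choosing a block sacrifices the candidates below it, but the adversary sacrifices only about $m/K$ candidates for each mistake that it charges to a possible ground truth.

The proof is in Appendix C. The two theorems combine into a statement that is uniform in the budget.

**Corollary 1.** *There are absolute constants $c,C>0$ such that, with $\Phi=\min\{N^{1/m},T^{1/(m+1)}\}$,*

$$c\,\Phi/\log N\ \le\ R_m(N,T)\ \le\ C\,\Phi\log^4N .$$

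*In particular, a budget $m=m(N)$ gives polylogarithmically many mistakes over an infinite horizon if and only if $m=\Omega(\log N/\log\log N)$.*

## 5 When can we predict from an infinite pool?

We return to the countably infinite pools of LUS and give the learner a finite budget $m(t)$ in round $t$. It wins if it makes only finitely many mistakes.

**Theorem 3.** *If $m(t)\to\infty$, one deterministic learner wins on every instance. Otherwise, for every randomized learner and every $\gamma>0$, there is an instance and a fixed sequence of prompts on which it wins with probability at most $\gamma$.*

**Proof idea.** For the positive direction, cascade through the consistent candidates among the first $m(t)$, in decreasing order of index. For the negative direction, keep a chain much longer than the budget. Attack a member that is unlikely to be consulted, and replace everything below it by copies of it. The highest position attacked infinitely often supplies the ground truth.

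The proof is in Appendix D. Thus the ensemble in LUS may grow arbitrarily slowly, but it has to grow.

## 6 One model suffices in the other settings

We now let $R_m$ refer to any of the nine settings in Table 1.

**Theorem 4.** *For every $m\ge1$, the following hold.*

1. *For single-valued maps with any observations, finite-output maps with active or tested ground truth, and possibly-infinite-output maps with tested ground truth,*
$$\tfrac12\lfloor\log_2N\rfloor\le R_m(N,\infty)\le\ln N.$$
2. *For possibly-infinite-output maps with passive or active ground truth,*
$$\tfrac12(N-1)\le R_m(N,\infty)\le N-1.$$
3. *In all nine settings, a deterministic learner can be forced to make $\lfloor(N-1)/m\rfloor$ mistakes.*

**Proof idea.** In the first group, wrong answers can be recognized afterwards, so it suffices to follow a random candidate with a clean record. In the second, finitely many observations cannot tell whether two infinite fibers are disjoint or nested, so comparing candidates does not help. A deterministic learner is defeated by changing the candidates that it does not consult.

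The proof is in Appendix E. The third statement shows that randomization is essential in Theorem 1.

## 7 Conclusion

For finite-output maps with passive data, the learner can compare candidates with each other but cannot detect a candidate that accepts too much. This combination makes ensembles both necessary and effective: $m$ models reduce the mistakes to about the $m$th root of the pool size. The exact logarithmic factors remain open. So does the smallest budget that achieves $O(\log N)$ mistakes.

# A Provenance of the arguments

The proofs below are self-contained. Table 2 separates inherited ideas from those developed here.

| Argument | Origin | Use |
|---|---|---|
| Nested consistent candidates | Kleinberg & Mullainathan (2024); LUS | Theorem 1; positive half of Theorem 3 |
| Raising the weight of badly served hypotheses | Joshi et al. (2025) | Theorem 1 |
| Harmonic bound for a random member of a shrinking set | Classical; see Fiat et al. (1991), Maass (1991) | Theorems 1 and 4(1) |
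| Halving adversary | Littlestone (1988) | Theorem 4(1) |
| Successive instances that agree on past observations | Gold (1967); LUS | All lower bounds |
| Cascade through a random chain with geometric thresholds | This paper | Theorem 1 |
| Geometric blocks and chain replacement | This paper | Theorems 2 and 3 |
| Even and odd fibers | LUS, made quantitative here | Theorem 4(2) |

Table 2: **Where the arguments come from.**

# B Proof of the upper bound

We use the elementary inequality

$$\sum_{i\ge1}\frac{k_{i-1}-k_i}{k_{i-1}}\le H-1\qquad\text{for integers }N\ge k_0\ge k_1\ge\cdots\ge1. \tag{1}$$

It holds because the $i$th term is at most $\sum_{k_i<k\le k_{i-1}}1/k$.

*Proof of Theorem 1.* Put

$$\eta=\frac1{6m\lambda H},\qquad \theta_r=2N\lambda^{r-m-1}\quad(1\le r\le m+1).$$

**Part I: The learner.** Write $j\preceq_t h$ if $\mathcal M_jf_s\subseteq\mathcal M_hf_s$ for every $s\le t$. The learner keeps a set $A_t$ of survivors, a least survivor $\ell_t$, and weights $w_t$ on all $N$ candidates. Initially $A_0=[N]$, $\ell_0=1$, and $w_0\equiv1$. In the training step after round $t$, it does the following.

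(a) It reads the fiber $\mathcal M_jf_t$ for every $j$.

(b) Let $D_s$ be the set of outputs seen so far with input $f_s$ in the passive data. The learner reads passive data until some index $\ell_t$ satisfies

$$\mathcal M_{\ell_t}f_s=D_s\ne\emptyset\qquad\text{for all }s\le t.$$

It takes the first such index and sets $A_t=\{h:\ell_t\preceq_t h\}$.

(c) It computes the probability $p_t(h)$, over its random draws in round $t$, that its output lies outside $\mathcal M_hf_t$. It sets

$$w_t(h)=\begin{cases}w_{t-1}(h)\,(1+\eta p_t(h)),&h\in A_t,\\ w_{t-1}(h),&h\notin A_t.\end{cases}$$

Item (b) terminates: the data eventually exhaust the finite sets $\mathcal M_*f_1,\ldots,\mathcal M_*f_t$, and then $j_*$ qualifies. The set $A_t$ consists of the candidates whose fibers contain the respective sets $D_1,\ldots,D_t$. Hence $j_*\in A_t\subseteq A_{t-1}$, and every member of $A_t$ has a nonempty fiber at $f_t$.

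Define the eliminated weight, and the surviving weight that $j$ leaves unprotected, by

$$\kappa_t=\sum_{h\notin A_t}w_t(h),\qquad \delta_t(j)=\sum_{h\in A_t,\ j\not\preceq_t h}w_t(h).$$

For $1\le r\le m$, let $b_{r,t}$ be the least integer multiple of $\theta_r$ strictly greater than $\kappa_t$. Define the shortlist

$$S_{r,t}=\{j\in A_t:\ \kappa_t+\delta_t(j)<b_{r,t}\}.$$

Shortlists have three properties.

- **(S1)** We have $\ell_t\in S_{r,t}$, because $\delta_t(\ell_t)=0$.
- **(S2)** Every $j\in S_{r,t}$ has $\delta_t(j)<\theta_r$, because $b_{r,t}-\kappa_t\le\theta_r$.
- **(S3)** If $b_{r,t}=b_{r,t-1}$, then $S_{r,t}\subseteq S_{r,t-1}$. Indeed, $\kappa_t+\delta_t(j)$ is the weight of $\{h:h\notin A_t\text{ or }j\not\preceq_t h\}$. Both this set and the weights are nondecreasing in $t$.

In the consultation step of round $t+1$, the learner draws $j_m$ uniformly from $S_{m,t}$. For $r=m-1,\ldots,1$, it draws $j_r$ uniformly from

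$$\{j\in S_{r,t}:j\preceq_t j_{r+1}\}.$$

Each of these sets contains $\ell_t$. The learner returns the output of the cascade on $j_1,\ldots,j_m$, in that order. All draws use fresh coins. Once the fibers are known, the probabilities in (c) are finite sums of rational numbers, so they can be computed exactly.

The state depends on the instance and the prompts, but not on the realized draws. We fix the instance and an arbitrary valid prompt sequence, so that all sets and weights above are deterministic. Let $U_t=\sum_hw_t(h)$. We prove by induction that

$$U_t\le2N\qquad\text{for every finite }t\le T. \tag{2}$$

We have $U_0=N$. Fix a finite $\tau$ with $1\le\tau\le T$, and assume (2) for $t<\tau$. Weights outside $A_\tau$ do not change at time $\tau$, so $\kappa_\tau\le U_{\tau-1}\le2N$.

**Part II: Higher levels change less often.** For the analysis only, we couple the draws of different rounds. Let $\pi_1,\ldots,\pi_m$ be independent uniformly random orderings of $[N]$. Working down from $r=m$, let $J_{r,t}$ be the first element, in the ordering $\pi_r$, of

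$$Q_{r,t}=\{j\in S_{r,t}:j\preceq_tJ_{r+1,t}\},$$

where $Q_{m,t}=S_{m,t}$. For each $t$, the tuple $(J_{1,t},\ldots,J_{m,t})$ has the law of the learner's draws in round $t+1$.

Let $n_r$ be one plus the expected number of $t\in[\tau]$ with $J_{r,t}\ne J_{r,t-1}$, and set $n_{m+1}=1$. We claim that

$$n_r\le H\big(n_{r+1}+\lambda^{m+1-r}\big). \tag{3}$$

Condition on $\pi_{r+1},\ldots,\pi_m$, which determine all the sets $Q_{r,t}$. Cut $\{0,\ldots,\tau\}$ into intervals wherever $b_{r,t}$ changes and, if $r<m$, wherever $J_{r+1,t}$ changes. Since $\kappa_t$ is nondecreasing, there are at most $\kappa_\tau/\theta_r\le\lambda^{m+1-r}$ cuts of the first kind. Averaged over the conditioning, the number of intervals is at most $n_{r+1}+\lambda^{m+1-r}$.

Within an interval, $Q_{r,t}$ is nonempty and can only shrink, by (S3) and because the relation $\preceq_t$ shrinks. Its first element changes at time $t$ with probability

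$$\frac{|Q_{r,t-1}|-|Q_{r,t}|}{|Q_{r,t-1}|}.$$

By (1), these probabilities sum to at most $H-1$ on the interval. Adding one for the start of each interval proves (3).

Since $\lambda\ge2H$, downward induction in (3) gives

$$n_r\le2H\lambda^{m+1-r}. \tag{4}$$

Indeed, (4) holds for $r=m+1$, and if it holds for $r+1$, then $n_{r+1}\le\lambda^{m+1-r}$.

**Part III: A change at a low level does little damage.** Fix $t\in[\tau]$ and run the cascade on $J_{1,t-1},\ldots,J_{m,t-1}$ at the prompt $f_t$. Let $L_t$ be the total $w_{t-1}$-weight of those $h\in A_t$ whose fiber misses the output. Then

$$\mathbb EL_t=\sum_{h\in A_t}w_{t-1}(h)p_t(h),\qquad U_t=U_{t-1}+\eta\,\mathbb EL_t. \tag{5}$$

Let $r$ be the largest index with $J_{r,t}\ne J_{r,t-1}$, or let $r=0$ if there is none. If $r=m$, then $L_t\le U_{t-1}\le2N=\theta_{m+1}$.

If $r<m$, the last $m-r$ candidates visited are

$$J_{r+1,t}\preceq_t\cdots\preceq_tJ_{m,t}.$$

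They belong to $A_t$, so their fibers at $f_t$ are nonempty and nested. By $(*)$, the output lies in the fiber of $J_{r+1,t}$. It is therefore valid for every $h$ with $J_{r+1,t}\preceq_t h$. Using $w_{t-1}\le w_t$ and (S2), we obtain

$$L_t\le\delta_t(J_{r+1,t})<\theta_{r+1}.$$

By (4), the rounds with $r\ge1$ contribute at most

$$\sum_{r=1}^m\theta_{r+1}n_r\le4m\lambda HN$$

to $\sum_{t\le\tau}\mathbb EL_t$.

Now consider the rounds with $r=0$. If $\lambda^m\ge2N$, they satisfy $L_t<\theta_1\le1$. All weights are at least one, so $L_t=0$. Otherwise, the choice of $\lambda$ gives $T\le\lambda^{m+1}$, and these rounds contribute at most $T\theta_1\le2\lambda N$.

In either case, $\sum_{t\le\tau}\mathbb EL_t\le6m\lambda HN=N/\eta$. Equation (5) gives $U_\tau\le2N$, which completes the induction.

**Part IV: Counting mistakes.** The index $j_*$ survives every round. Since $1+x\ge2^x$ on $[0,1]$, (2) gives

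$$2^{\eta\sum_{t\le\tau}p_t(j_*)}\le w_\tau(j_*)\le2N$$

for every finite $\tau\le T$. Hence $\sum_{t\le T}p_t(j_*)\le\eta^{-1}\log_2(2N)$ along every valid prompt sequence.

In the actual game, the draws of round $t$ use fresh coins after $f_t$ is announced. Thus $p_t(j_*)$ is the conditional probability of a mistake given the past and $f_t$, even for adaptive prompts. Taking expectations proves the theorem. $\square$

# C Proof of the lower bound

**Locking past observations.** All our lower bounds use the following construction. Fix a learner and $\varepsilon\in(0,1)$. Regard an instance as a countable table of oracle answers, with one entry for each available test or position in an enumeration. A *scenario* $I_t$ is an instance together with $t$ valid prompts.

On $I_t$, the learner almost surely reads finitely many entries up to the end of training in round $t+1$. (If $t=T$, stop at the end of the game.) Hence there is a finite set $Z_t$ of entries such that the event $E_t$, that it reads only entries of $Z_t$ up to that point, has probability at least $1-\varepsilon$. We call these entries *locked*. By enlarging $Z_t$, we arrange that it contains $Z_{t-1}$ and meets each enumeration in an initial segment.

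An input is *fresh* if it has not been a prompt and occurs in neither the query nor the answer of a locked entry. A candidate is *fresh* if none of its entries is locked.

We build scenarios $I_0,I_1,\ldots$ so that $I_t$ agrees with $I_{t-1}$ on $Z_{t-1}$ and adds one prompt. Running the learner with the same coins on different instances gives two facts.

- **(L1)** Suppose an instance agrees with $I_t$ on $Z_t$ and receives the same first $t$ prompts. On $E_t$, the output in round $t$ is the same as on $I_t$.
- **(L2)** Suppose two instances agree with $I_{t-1}$ on $Z_{t-1}$, receive its prompts, and then receive the same valid prompt $f_t$. On $E_{t-1}$, their outputs in round $t$ agree whenever the entries read during that round's consultation on the first instance have the same values in the second.

In (L2), only candidate entries matter, because consultation does not observe the ground truth.

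Whenever we change the ground truth, its new graph will contain all locked passive pairs. We enumerate those pairs first, in their old order, and then the rest. Every graph we use is infinite, so this is a legal enumeration.

*Proof of Theorem 2.* Take $\varepsilon<1/(6(m+1))$.

**Part I: The construction.** In $I_0$, every fiber is $\{1,2\}$, and we set $a_0=1$. The ground truth of $I_t$ will be $\mathcal M_{a_t}$, and we maintain

$$\mathcal M_{a_t}\subseteq\mathcal M_{a_t+1}\subseteq\cdots\subseteq\mathcal M_N. \tag{6}$$

Let $T_0=\lceil(K-1)K^m/(2m)\rceil$, so that $T_0\le K^{m+1}\le T$. We make move $t$ as long as $t\le T_0$ and $a=a_{t-1}\le K^m$. Form the disjoint blocks

$$B_0=\{a\},\qquad B_r=\{a+K^{r-1},\ldots,a+K^r-1\}\quad(1\le r\le m).$$

They lie in $[2K^m]\subseteq[N]$. Since $\sum_r1/|B_r|\le1+K/(K-1)^2\le3$, the number $\beta=(\sum_r1/|B_r|)^{-1}$ lies in $[1/3,1]$.

Choose a fresh prompt $f_t$. Then draw $r$ with probability $\beta/|B_r|$, and independently draw $y_t$ uniformly from $\{1,2\}$. Write $B^{(t)}=B_r$. Obtain $I_t$ by setting

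$$\mathcal M_jf_t=\{y_t\}\quad(j\in B^{(t)}),\qquad a_t=\min B^{(t)}.$$

This preserves (6). The locked passive pairs lie in the previous ground truth and avoid $f_t$, so by (6) at time $t-1$ they lie in the new one. No locked candidate entry changes.

**Part II: The gain and cost of a move.** Let $e_t$ be the probability, over the learner's coins, that its output in round $t$ on $I_t$ differs from $y_t$. Condition on the earlier moves.

Consider a trial in which the prompt $f_t$ is given on the unchanged instance $I_{t-1}$. Let $C$ be the set of consulted candidates and $g$ the output. These are independent of $(r,y_t)$. By (L2),

$$e_t\ge\Pr(C\cap B_r=\emptyset,\ g\ne y_t)-\varepsilon.$$

Since $|C|\le m$, at least one of the $m+1$ blocks misses $C$. Averaging over $r$ and $y_t$ gives

$$\mathbb E\big[|B^{(t)}|e_t\big]\ge\beta\sum_{r=0}^m\Big(\tfrac12\Pr(C\cap B_r=\emptyset)-\varepsilon\Big)\ge\tfrac16-(m+1)\varepsilon. \tag{7}$$

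The expected advance is

$$\mathbb E[a_t-a_{t-1}]=\sum_{r=1}^m\frac{\beta K^{r-1}}{K^{r-1}(K-1)}\le\frac m{K-1}. \tag{8}$$

**Part III: Choosing the ground truth.** Keep $a_t$ constant after the construction stops. For $t\le T_0$, (8) gives $\mathbb E[a_{t-1}-1]\le K^m/2$. By Markov's inequality, move $t$ is made with probability at least $1/2$. By (7), some realization of the construction satisfies

$$\sum_t|B^{(t)}|e_t\ge\frac{T_0}2\Big(\frac16-(m+1)\varepsilon\Big).$$

Fix this realization. All blocks lie in $[2K^m]$, so some index $h$ satisfies

$$\sum_{t:\,h\in B^{(t)}}e_t\ge\frac{K-1}{8m}\Big(\frac16-(m+1)\varepsilon\Big).$$

Let $\tau$ be the last move with $h\in B^{(\tau)}$. Then $h\ge a_\tau$. By (6), we may replace the ground truth of $I_\tau$ by $\mathcal M_h$ without changing a locked entry. The resulting instance agrees with $I_t$ on $Z_t$ for all $t\le\tau$. Use the prompts $f_1,\ldots,f_\tau$, followed by any fixed prompts.

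Whenever $h\in B^{(t)}$, the only valid output at $f_t$ is $y_t$. By (L1), the learner errs in that round with probability at least $e_t-\varepsilon$. There are at most $T_0$ such rounds, so letting $\varepsilon\to0$ proves the theorem. $\square$

*Proof of Corollary 1.* Apply Theorem 1 with budget $\min\{m,\lceil\log_2N\rceil\}$. Then $\lambda=O(\Phi+\log N)$, which gives the upper bound.

If $\Phi\ge4$, then $m\le\log_2N$, and Theorem 2 applies with $K=\lfloor\Phi/2\rfloor$. If $\Phi<4$, use the bound $R_m(N,T)\ge1/2$ from Part I of Appendix E. Finally, $N^{1/m}$ is polylogarithmic exactly when $m=\Omega(\log N/\log\log N)$. $\square$

# D Proof of the infinite-pool theorem

*Proof of Theorem 3.*

**Part I: A growing budget suffices.** During training in round $t$, determine which of the first $m(t)$ candidates contain the first $t$ passive pairs. Run the cascade through these candidates in decreasing order of index.

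Each $j<j_*$ with $\mathcal M_*\not\subseteq\mathcal M_j$ is eventually excluded forever. For all large $t$, the cascade therefore visits $j_*$, and every candidate visited later contains $\mathcal M_*$. By $(*)$, the output is valid.

**Part II: The construction for other budgets.** If $m(t)\not\to\infty$, there is an $m$ with $m(t)\le m$ infinitely often. Call those rounds *tight*. Fix positive integers $L,q$ and use the locks of Appendix C.

Initially every fiber is $[q]$. We maintain distinct indices $v_1,\ldots,v_L$, initially $1,\ldots,L$, with

$$\mathcal M_{v_1}\supseteq\cdots\supseteq\mathcal M_{v_L}.$$

The current ground truth is $\mathcal M_{v_L}$. In a round that is not tight, use the prompt $1$ and leave the instance unchanged.

In a tight round, choose a fresh prompt $f_t$. Let $C$ and $g$ be the consulted set and the output in a trial on the unchanged instance. Choose a position $i\in[L]$ and an output $y_t\in[q]$ with

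$$\Pr(v_i\in C)\le m/L,\qquad\Pr(g=y_t)\le1/q.$$

Also choose $L-i$ fresh candidates that have never held a position, such that $C$ meets them with probability at most $\varepsilon$. This is possible because $\sum_j\Pr(j\in C)\le m$.

Set $\mathcal M_{v_i}f_t=\{y_t\}$. Overwrite the chosen fresh candidates with copies of the updated $\mathcal M_{v_i}$, and place them in positions $i+1,\ldots,L$. The chain remains nested, and the new ground truth equals $\mathcal M_{v_i}$. It contains the locked passive pairs, since they lay in the old $\mathcal M_{v_L}$ and avoid $f_t$. List its remaining pairs in lexicographic order, and include the first of them in $Z_t$.

By (L2), the output on $I_t$ differs from $y_t$ with probability at least $1-m/L-1/q-2\varepsilon$.

**Part III: The limiting instance.** Each candidate is overwritten at most once, and each of its fibers is otherwise changed at most once. The candidates therefore have well-defined limits, with all fibers nonempty and finite.

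Let $i$ be the least position chosen infinitely often. From some time on, that position holds a fixed index $v$. We claim that the union of the locked passive prefixes enumerates the limiting graph of $\mathcal M_v$.

A locked pair lies in every later ground truth, hence in every sufficiently late version of $\mathcal M_v$, and hence in its limit. Conversely, a pair in the limit belongs to every late version of $\mathcal M_v$. Each late choice of $i$ locks the first missing pair of that version. A pair in $\mathbb N\times[q]$ has finitely many lexicographic predecessors, so it is eventually locked. This proves the claim.

We obtain a legal instance with ground truth $\mathcal M_v$ that agrees with every $I_t$ on $Z_t$. By (L1), infinitely many rounds have mistake probability at least

$$1-m/L-1/q-3\varepsilon.$$

For any events $F_t$, we have $\Pr(F_t\text{ occurs infinitely often})\ge\limsup_t\Pr(F_t)$. The learner therefore wins with probability at most $m/L+1/q+3\varepsilon$. Choose $L,q,\varepsilon$ to make this at most $\gamma$. $\square$

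# E Proof of the remaining cases

*Proof of Theorem 4.* The lower bounds again use the locks of Appendix C.

**Part I: The logarithmic cases.** Call a candidate's first active observation at $f$ its *suggestion* at $f$, and store it once it has been read. In each listed setting, the learner can decide after round $t$ which suggestions at $f_t$ were valid. It can test them, read the finite ground-truth fiber actively, or wait for the unique passive pair with input $f_t$. The suggestion $\perp$ counts as invalid.

Follow a uniformly random candidate among those whose suggestions have always been valid, returning $1$ if it suggests $\perp$. This set contains $j_*$. The probability of a mistake is at most the fraction of the set removed in that round. By (1), the expected total is at most $H-1\le\ln N$.

For the lower bound, start with every fiber equal to $\{1\}$. Maintain a set $V$ of candidates equal to the ground truth, initially of size $2^{\lfloor\log_2N\rfloor}$. At a fresh prompt, give half of $V$ the fiber $\{1\}$ and the other half $\{2\}$. Either half can supply the ground truth without changing a locked entry.

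The two resulting instances have identical candidate oracles. By (L2), the learner errs on one of them with probability at least $(1-\varepsilon)/2$. Keep that instance and the corresponding half of $V$, and repeat. Applying (L1) and letting $\varepsilon\to0$ gives

$$R_m(N,T)\ge\tfrac12\min\{T,\lfloor\log_2N\rfloor\}.$$

These instances are single-valued, so the bound holds in all nine settings.

**Part II: The linear cases.** Call a candidate *cleared* if it has never returned $\perp$ in consultation and every answer it has supplied has appeared in the ground-truth observations at the corresponding prompt. During training, observe the ground truth until some candidate is cleared. In the active case, do this by cycling through the past prompts. The wait ends because $j_*$ is eventually cleared.

Consult a cleared candidate and return its output, or $1$ if it returns $\perp$. A candidate that causes a mistake is never cleared again, and $j_*$ causes none. Hence there are at most $N-1$ mistakes.

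For the lower bound, start with every fiber equal to $\mathbb N$ and with $a=1$. We keep all fibers infinite and maintain

$$\mathcal M_*=\mathcal M_a\subseteq\mathcal M_{a+1}=\cdots=\mathcal M_N.$$

At a fresh prompt $f_t$, form an auxiliary instance with ground truth $\mathcal M_a$, in which $\mathcal M_af_t$ is the set of even numbers and $\mathcal M_jf_t$ is the set of odd numbers for $j>a$. There are two moves.

- **Advance.** Suppose the learner answers with an even number with probability at least $1/2$. Keep the candidate oracles and replace $a$ by $a+1$. The new ground truth contains the old one away from $f_t$, so every locked passive or active prefix can be continued. By (L2), the learner errs with probability at least $1/2-\varepsilon$. An even answer is also invalid for every later value of $a$.
- **Stay.** Otherwise, choose $n$ such that the consultation makes at most $n$ observations with probability at least $1-\varepsilon$. For $j>a$, enlarge $\mathcal M_jf_t$ to $\mathbb N$, keeping the first $n$ terms of its enumeration. On $E_{t-1}$, none of these enumerations was read before the consultation. By (L2), the learner answers with an odd number, and so errs, with probability at least $1/2-2\varepsilon$.

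Both moves preserve the invariant. Stop after $N-1$ advances or after $N-1$ consecutive stays. By (L1), the final scenario has $N-1$ rounds with mistake probability at least $1/2-3\varepsilon$. Let $\varepsilon\to0$.

**Part III: Deterministic learners.** For a deterministic learner, each event $E_t$ is certain. Start with every fiber equal to $\{1\}$ and with $V=[N]$. We maintain that all candidates in $V$ equal the ground truth.

While $|V|>m$, choose a fresh prompt $f_t$. Let $C$ and $g$ be the consulted set and the output on the unchanged instance. Choose $y\ne g$ and set $\mathcal M_jf_t=\{y\}$ for $j\in V\setminus C$. Replace $V$ by $V\setminus C$, and take the ground truth from this set.

By (L2), the learner still outputs $g$, which is now invalid. Each move removes at most $m$ indices, so there are at least $\lfloor(N-1)/m\rfloor$ moves. By (L1), each is a mistake on the final instance. That instance is single-valued, so the bound holds in all nine settings. $\square$
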